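# Cycles in the weak joint stochastic dominance: sharp moment thresholds under dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

A random variable $X$ is smaller than $Y$ in the weak joint stochastic dominance if $X-Y\le_{\rm st}Y-X$. We ask how much dependence is needed for this criterion to produce a cycle. There are no cycles when consecutive variables are independent, however heavy their tails. Now fix a Gaussian copula in dimension at least three, whose largest absolute correlation between consecutive variables is $\rho\in(0,1)$. We prove that some marginal distributions with finite moments of order $p$ (atoms being allowed) produce a cycle if, and only if, $p<(1+\rho)/2$. The critical order therefore tends to $1/2$, and not to $0$, as the dependence vanishes. For copulas with bounded densities, tails of order $o(t^{-1/2})$ rule out cycles. In contrast, every finite oriented graph is the strict dominance graph of identically distributed variables with tails of order $t^{-1/2}$ and a copula density uniformly close to $1$.

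## 1. Introduction

Two classical criteria compare the magnitude of random variables $X$ and $Y$. The usual stochastic dominance, $X\le_{\rm st}Y$, requires $P(X>x)\le P(Y>x)$ for all $x$. It is transitive, but it ignores the dependence between the variables. Stochastic precedence, $X\le_{\rm pr}Y$, requires $P(X>Y)\le P(Y>X)$. It uses the joint distribution, but it can rank three variables in a circle even when they are bounded and independent (Steinhaus and Trybuła, 1959).

Montes et al. (2020) and, independently, Belzunce and Martínez-Riquelme (2026) proposed a third criterion. In the terminology of the latter authors, $X$ is smaller than $Y$ in the *weak joint stochastic dominance*, written $X\le_{\rm st:wj}Y$, if
$$X-Y\le_{\rm st}Y-X.$$
Thus $Y$ is at least as likely to beat $X$ by any given margin as to lose by that margin. In regret theory, this is a preference shared by all decision makers whose regret is an increasing function of the difference of the outcomes. Intransitive choices by one such decision maker are a classical topic (Loomes and Sugden, 1982). A cycle for $\le_{\rm st:wj}$ is a stronger phenomenon, since all of them would follow it.

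Belzunce and Martínez-Riquelme use the criterion to improve a portfolio by replacing one asset with another. They observe that it is not transitive, and that it orders the means, strictly so when the dominance is strict. Hence a sequence of strict improvements cannot return to its starting point if the means are finite. This argument says nothing about the infinite-mean models used for operational, cyber and catastrophic risks (see Chen and Wang, 2024), and there cycles do occur.

**Example 1.** Let $P(V>v)=\min\{1,1/v\}$ for $v>0$. Independently of $V$, choose $(X_1,X_2,X_3)$ uniformly among the three cyclic rotations of $(V,2V,3V)$. Each of the differences $\Delta=X_2-X_1$, $X_3-X_2$, $X_1-X_3$ equals $V$ with probability $2/3$ and $-2V$ with probability $1/3$. For $t>0$,
$$P(\Delta>t)-P(\Delta<-t)=\tfrac13\big(\min\{2,2/t\}-\min\{1,2/t\}\big)\ge0,$$
with strict inequality for $t<2$. So each variable is strictly dominated by the next one.

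This example belongs to a known family of pathologies. Simons (1977) showed that the expectation of a sum of three variables is not determined by their marginal distributions. Rubin and Sellke (1986) showed that every distribution is that of a sum of three symmetric variables. Puccetti et al. (2019) determined the constants that can be written as a sum of standard Cauchy variables, and they also use a doubling device like the one above. Cycles follow easily from the last two papers. However, all these constructions are free to choose the dependence structure.

The aim of this paper is to find out what happens when the dependence structure is given, or is weak. To our knowledge this question has not been considered before. The following table summarizes the answers. The dependence conditions refer to consecutive variables of the cycle.

| Dependence | Cycles with finite moments of order $p>0$ |
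|---|---|
| Independence | do not exist, nor do cycles without moments |
| Some copula with bounded density | exist if, and only if, $p<1/2$ |
| A given Gaussian copula, with largest absolute correlation $\rho\in(0,1)$ | exist if, and only if, $p<(1+\rho)/2$ |
| Unrestricted | exist if, and only if, $p<1$ |

The last row follows from the remarks above. The third row is the main result. In that case every bivariate copula is symmetric and only the marginals can be chosen; those that we construct have an atom at zero. The number $(1+\rho)/2$ is the coefficient of tail dependence of Ledford and Tawn (1996) for a normal pair with correlation $\rho$.

Section 2 gives conditions that rule out cycles. Section 3 deals with Gaussian copulas, and Section 4 with copulas close to independence. We return to portfolio selection in Section 5 and list some open problems in Section 6.

## 2. Conditions that rule out cycles

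For $t\ge0$, let $\sigma_t(x)=I(x>t)-I(x<-t)$, where $I$ is the indicator function, and put
$$D_{X,Y}(t)=E[\sigma_t(Y-X)].$$
Then $X\le_{\rm st:wj}Y$ if, and only if, $D_{X,Y}(t)\ge0$ for all $t\ge0$, since the inequalities for negative thresholds follow by taking left limits. We write $X<_{\rm st:wj}Y$ if, in addition, $D_{X,Y}$ is not identically zero, that is, if $Y-X$ is not symmetric.

**Definition 2.** A random vector $(X_1,\dots,X_n)$, $n\ge3$, is a *cycle* if $X_i\le_{\rm st:wj}X_{i+1}$ for $i=1,\dots,n$, where $X_{n+1}=X_1$, and at least one comparison is strict. It is a *strict cycle* if all of them are strict.

Indices are read modulo $n$ whenever we discuss cycles. We begin with independent variables, for which the criterion is still not transitive.

**Counterexample 3.** Let $X=-1/4$, let $Y$ be uniform on $\{-1,0,1\}$, and let $Z$ be an independent fair die with faces $-2,-2,1,1,1,3$. Then $X<_{\rm st:wj}Y$, because $Y-X$ is symmetric about $1/4$. The function $D_{Y,Z}$ equals $3/18$ on $[0,1)$, $2/18$ on $[1,2)$ and $0$ afterwards, so $Y<_{\rm st:wj}Z$. However, $D_{X,Z}(3/2)=-1/6$.

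Nevertheless, such a chain can never be closed.

**Theorem 4.** *If $X_i$ and $X_{i+1}$ are independent for each $i$, then $(X_1,\dots,X_n)$ is not a cycle.*

*Proof.* Assume that $X_i\le_{\rm st:wj}X_{i+1}$ for all $i$. By the quantile coupling, there are independent pairs $(W_i',W_i)$ with $W_i'\le W_i$, where $W_i$ is distributed as $X_{i+1}-X_i$ and $W_i'$ as $-W_i$.

If $\varphi_i$ is the characteristic function of $X_i$, then that of $\sum W_i$ is
$$\prod_i\varphi_{i+1}\overline{\varphi_i}=\prod_i|\varphi_i|^2,$$
which is real. Hence $\sum W_i'$ and $\sum W_i$ have the same distribution. They are also ordered, so they are equal almost surely, as one sees by taking expectations of their arctangents. It follows that $W_i'=W_i$ almost surely for every $i$, and no comparison is strict. $\square$

To deal with dependence, we separate the contribution of the marginals from that of the joint tails. Let
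$$e_t(x,y)=\sigma_t(y-x)-\sigma_t(y)+\sigma_t(x).$$
This function vanishes on both axes and satisfies $e_t(y,x)=e_t(-x,-y)=-e_t(x,y)$. Given $(X_1,\dots,X_n)$, write
$$D_i=D_{X_i,X_{i+1}},\qquad A_i(t)=E[\sigma_t(X_i)],\qquad R_i(t)=E[e_t(X_i,X_{i+1})].$$
Then
$$D_i=A_{i+1}-A_i+R_i, \tag{1}$$
and the marginal terms cancel when we sum over $i$. The next proof combines this with a truncation in the spirit of Simons (1977).

**Theorem 5.** *Let $\kappa\in[1/2,1]$. Assume that, for some constant $C$, all $i$ and all $u,v\ge0$,*
$$P(|X_i|>u,\ |X_{i+1}|>v)\le C\,\big[P(|X_i|>u)\,P(|X_{i+1}|>v)\big]^{\kappa}. \tag{2}$$
*If $P(|X_i|>t)=o(t^{-1/(2\kappa)})$ as $t\to\infty$ for every $i$, then $(X_1,\dots,X_n)$ is not a cycle. In particular, this holds if the moments of order $1/(2\kappa)$ are finite.*

*Proof.* The function $\psi_T(x)=\int_0^T\sigma_t(x)\,dt=\max\{-T,\min\{x,T\}\}$ is odd and $1$-Lipschitz. Therefore
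$$\int_0^Te_t(x,y)\,dt=\psi_T(y-x)-\psi_T(y)+\psi_T(x) \tag{3}$$
is at most $3\min\{|x|,|y|,T\}$ in absolute value. It vanishes if $|x|,|y|\le T/2$.

Let $G(t)=\max_iP(|X_i|>t)^\kappa$, so that $G(t)=o(t^{-1/2})$. By (2),
$$E\big[\min\{|X_i|,T\}\,I(|X_{i+1}|>T/2)\big]\le C\,G(T/2)\int_0^TG(u)\,du,$$
and the same bound holds with the two variables interchanged. Now (1) gives
$$\sum_i\int_0^TD_i(t)\,dt=\sum_i\int_0^TR_i(t)\,dt\le 6nC\,G(T/2)\int_0^TG(u)\,du.$$
The right-hand side tends to $0$ as $T\to\infty$. The functions $D_i$ are right-continuous, so if they are all nonnegative, they all vanish identically. $\square$

**Example 6.** Condition (2) holds in the following cases.

(a) With $\kappa=1/2$ for any random vector, by the Cauchy–Schwarz inequality.

(b) With $\kappa=1$ if each pair $(X_i,X_{i+1})$ has a copula with bounded density.

(c) With $\kappa=1/(1+\rho)$ if $X_i=f_i(Z_i)$, where each $(Z_i,Z_{i+1})$ is a standard normal pair whose correlation is at most $\rho$ in absolute value. Indeed, the hypercontractive inequality of Nelson (1973) states that
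$$E|f(Z)g(Z')|\le\|f(Z)\|_{1+|r|}\,\|g(Z')\|_{1+|r|}$$
for a standard normal pair with correlation $r$, and we apply it to indicator functions.

**Remark 7.** In Theorem 5, $o$ cannot be replaced by $O$ for any $\kappa$. Take, with probability $1/2$ each, the vector of Example 1 or three independent variables with survival function $\min\{1,t^{-1/(2\kappa)}\}$. The second component contributes nothing to $D_i$, so the mixture is a strict cycle. For $t\ge1$ its marginal tails lie between $\frac12t^{-1/(2\kappa)}$ and $2t^{-1/(2\kappa)}$. For $u,v\ge1$ its joint tails are at most $2(uv)^{-1/2}$. As all the variables exceed $1$, condition (2) holds.

## 3. Cycles under a Gaussian copula

In Remark 7 the dependence was designed to create a cycle. We now show that the exponent of Theorem 5 is the right one for each individual Gaussian copula with $0<\rho<1$.

**Theorem 8.** *Let $n\ge3$, and let $(Z_1,\dots,Z_n)$ be a normal vector with standard marginals. Put $r_i={\rm Corr}(Z_i,Z_{i+1})$ and $\rho=\max_i|r_i|$, and assume that $0<\rho<1$. For $p>0$, the following statements are equivalent.*

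1. *There are measurable functions $f_i$ such that $(f_1(Z_1),\dots,f_n(Z_n))$ is a cycle with finite moments of order $p$.*
2. *There are nondecreasing functions $f_i$ such that $(f_1(Z_1),\dots,f_n(Z_n))$ is a strict cycle with finite moments of order $p$.*
3. *$p<(1+\rho)/2$.*

The idea of the construction is the following. All the variables have almost the same asymmetry $A_i$. The variable $X_n$ is nonnegative and has the lightest tail. The others are nearly symmetric, and $X_1$ has the heaviest tails. Under independence, the leading terms of $R_n$ and $R_1$ would cancel. But an outcome of size $t$ is rarer for $X_n$ than for $X_2$, and under a Gaussian copula it is then stronger evidence that $|X_1|$ is large. As a result $R_n$ outweighs all the other remainders. Small changes in the $A_i$ spread this surplus over the $n$ comparisons.

We need two estimates for Pareto weights. For $L>0$, let $g_a(x)=(L+|x|)^{-1-a}$. For $s=\pm1$, let $Q_s=\{(x,y):x>0,\ sy>0\}$.

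**Proposition 9.** *Let $a,b\in(0,1)$. There are positive constants $c$ and $c'$, depending only on $a$ and $b$, such that the following hold for all $L>0$ and $t\ge0$.*

*(i) $\displaystyle\iint_{\mathbb R^2}|e_t(x,y)|\,g_a(x)g_b(y)\,dx\,dy\le c\,(L+t)^{-a-b}$.*

*(ii) If $b<a$ and $a+b<1$, then, for both $s=1$ and $s=-1$,*
$$\iint_{Q_s}e_t(x,y)\,g_a(x)g_b(y)\,dx\,dy\ge c'\,(L+t)^{-a-b}.$$

*Proof.* Since $e_t(Lx,Ly)=e_{t/L}(x,y)$, we may assume that $L=1$.

(i) For $t\le1$ it is enough to use $|e_t|\le3$. For $t>1$, a change of scale bounds the integral by
$$t^{-a-b}\iint|e_1(x,y)|\,|x|^{-1-a}|y|^{-1-b}\,dx\,dy.$$
The last integral is finite over the region $|x|,|y|\ge1/2$. If $|x|<1/2$, then $e_1(x,y)=0$ unless $\big||y|-1\big|\le|x|$. This region therefore contributes at most a multiple of $\int_0^{1/2}x^{-a}dx<\infty$. The region $|y|<1/2$ is treated in the same way.

(ii) Let $\xi$ and $\xi'$ be independent and nonnegative, with survival functions $(1+v)^{-a}$ and $(1+v)^{-b}$. The integral equals $E[e_t(\xi,s\xi')]/(ab)$, which is continuous in $t\ge0$. Put
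$$J_s(T)=\int_0^TE[e_t(\xi,s\xi')]\,dt.$$
For $x,y\ge0$, formula (3) gives
$$\int_0^Te_t(x,-y)\,dt=\int_0^TI(x>v,\ y>T-v)\,dv,$$
$$\int_0^Te_t(x,y)\,dt=\min\{x,(y-T)^+\}-\min\{(x-T)^+,y\}.$$
The second expression is the integral over $v>0$ of $I(x>v,\ y>v+T)-I(x>v+T,\ y>v)$. For fixed $(x,y)$ this integrand has constant sign, and its integral is at most $3T$ in absolute value. So Fubini's theorem applies, and after a linear change of variable we get
$$J_{-1}(T)=T^{1-a-b}\int_0^1(v+1/T)^{-a}(1-v+1/T)^{-b}\,dv,$$
$$J_1(T)=T^{1-a-b}\int_{1/T}^\infty\big[v^{-a}(v+1)^{-b}-(v+1)^{-a}v^{-b}\big]\,dv.$$
As $a>b$, the last integrand is positive, and it is asymptotic to $(a-b)v^{-1-a-b}$ at infinity.

In both cases, therefore, $J_s(T)/T^{1-a-b}$ is nondecreasing, and $J_s(T)/T$ is bounded below by a positive multiple of $(1+T)^{-a-b}$. The first property gives
$$J_s'(T)\ge(1-a-b)\,J_s(T)/T.$$
This proves the claim for $t>0$, and continuity gives it for $t=0$. $\square$

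*Proof of Theorem 8.* Statement 2 implies statement 1. Statement 1 implies statement 3, by Theorem 5 and Example 6(c). Assume now that $p<(1+\rho)/2$. After a cyclic relabelling, $r_n=s\rho$ with $s=\pm1$. Put
$$\kappa=\frac1{1+\rho},\qquad\omega=\frac{\rho}{1-\rho}.$$

**Step 1. The exponents.** Fix $\beta$ with $p/(1+\rho)<\beta<1/2$. For small $\eta>0$, let
$$\beta_1=\beta-\eta,\qquad\beta_2=\dots=\beta_{n-1}=\beta,\qquad\beta_n=\beta+\eta,\qquad\nu=2\beta+\rho\eta/2,$$
$$\gamma=\sqrt{\beta_1\beta_n},\qquad a=\beta_n+\omega(\beta_n-\gamma),\qquad b=\beta_1+\omega(\beta_1-\gamma).$$
As $\eta\to0$, both $a$ and $b$ tend to $\beta$, and $a+b=2\beta+O(\eta^2)$. Since $0<\rho<1$, we can fix $\eta\le\min\{\beta/3,\omega\beta\}$ such that
$$0<b<a,\qquad a+b<\nu<1,\qquad p<(1+\rho)\beta_1,\qquad(1+\rho)\beta_n<\nu. \tag{4}$$
The only remaining parameter is $L$, which will be large. From now on, the letters $c,c_0,c_1$ denote positive constants that do not depend on $L,t,x,y$. The value of $c$ may change from line to line.

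**Step 2. The marginals.** Let $\Phi$ be the standard normal distribution function, and write $\ell_x=\log(L+|x|)$. For $x\ge0$, define
$$S_i(x)=1-\Phi\Big(\sqrt{2(1+\rho)\beta_i\ell_x}\Big),\qquad A_i(x)=S_n(x)-(n-i)(L+x)^{-\nu}.$$
We have
$$-S_i'(x)=\sqrt{\frac{(1+\rho)\beta_i}{4\pi\ell_x}}\;(L+x)^{-1-(1+\rho)\beta_i}.$$
By the last inequality in (4), $0\le-A_i'\le-S_n'$ on $[0,\infty)$ when $L$ is large.

Let $\zeta(x)=2(L+|x|)^{-(1+\rho)\eta}$, which is at most $1$ for large $L$. For $i<n$ we have $\beta_n-\beta_i\ge\eta$ and $\beta_n/\beta_i\le2$. Hence, on $[0,\infty)$,
$$0\le-A_i'\le-\zeta S_i',\qquad0\le A_i\le\zeta S_i\qquad(i<n). \tag{5}$$
The second pair of inequalities follows by integrating the first, since $\zeta$ decreases.

Since $S_i(0)\to0$ as $L\to\infty$, for large $L$ we can define distribution functions $F_i$ by the following tails, for $x\ge0$:
$$P(X_i<-x)=S_i(x),\qquad P(X_i>x)=S_i(x)+A_i(x)\qquad(i<n),$$
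$$P(X_n<0)=0,\qquad P(X_n>x)=S_n(x).$$
The remaining mass is placed at $0$. Let $X_i=F_i^{-1}(\Phi(Z_i))$, which is a nondecreasing function of $Z_i$.

We have $P(|X_i|>x)\le3(L+x)^{-(1+\rho)\beta_1}$, so $E|X_i|^p<\infty$ by (4). Moreover $E[\sigma_t(X_i)]=A_i(t)$, in agreement with the notation of Section 2. Thus (1) becomes
$$D_i(t)=(L+t)^{-\nu}+R_i(t)\quad(i<n),\qquad D_n(t)=R_n(t)-(n-1)(L+t)^{-\nu}. \tag{6}$$

**Step 3. The joint densities.** Write the density of $(Z_i,Z_{i+1})$ as
$$k_i(u,v)\,e^{-\kappa(u^2+v^2)/2}.$$
The eigenvalues of the covariance matrix are at most $1+\rho=1/\kappa$. Hence $k_i$ is a constant multiple of $e^{-q}$, with $q$ a positive semidefinite quadratic form. In particular, $k_i$ is bounded and Lipschitz, and $k_i(-u,-v)=k_i(u,v)$.

For $x\ne0$, define
$$z_i(x)=\Phi^{-1}(F_i(x)),\qquad z_i^0(x)={\rm sgn}(x)\sqrt{2(1+\rho)\beta_i\ell_x},$$
$$m_i=e^{-\kappa z_i^2/2}\,z_i',\qquad m_i^0=e^{-\kappa(z_i^0)^2/2}\,(z_i^0)'.$$
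There is one exception: for $i=n$ and $x<0$ we set $z_n=z_n^0$ and $m_n=m_n^0=0$. Apart from this exception,
$$m_i^0(x)=\sqrt{\frac{(1+\rho)\beta_i}{2\ell_x}}\;g_{\beta_i}(x)\le g_{\beta_i}(x). \tag{7}$$
Off the axes, $(X_i,X_{i+1})$ has density
$$h_i(x,y)=k_i\big(z_i(x),z_{i+1}(y)\big)\,m_i(x)\,m_{i+1}(y).$$
Since $e_t$ vanishes on the axes, $R_i(t)=\iint e_th_i$. Let $h_i^0$ be given by the same formula with $z^0,m^0$ in place of $z,m$, and let $R_i^0(t)=\iint e_th_i^0$.

We claim that
$$|z_i-z_i^0|\le\zeta,\qquad|m_i-m_i^0|\le\zeta\,m_i^0. \tag{8}$$
Both differences vanish unless $i<n$ and $x>0$. In that case $1\le z_i\le z_i^0$ for large $L$. The normal hazard rate at $z$ is at least $z$, so (5) gives
$$0\le\frac{(z_i^0)^2-z_i^2}{2}\le\log\frac{1-\Phi(z_i)}{1-\Phi(z_i^0)}=\log\Big(1+\frac{A_i}{S_i}\Big)\le\zeta.$$
This proves the first inequality in (8). For the second, observe that
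$$\frac{m_i}{m_i^0}=\exp\Big\{-(1-\kappa)\frac{(z_i^0)^2-z_i^2}{2}\Big\}\Big(1+\frac{A_i'}{S_i'}\Big).$$
The first factor lies in $[1-\zeta,1]$ and the second in $[1,1+\zeta]$, which proves the claim.

From (7), (8) and the properties of $k_i$,
$$|h_i(x,y)-h_i^0(x,y)|\le c\,\big(\zeta(x)+\zeta(y)\big)\,g_{\beta_i}(x)\,g_{\beta_{i+1}}(y).$$
Now $\zeta g_{\beta_i}=2g_{\beta_i+(1+\rho)\eta}$, all these exponents lie in $(0,1)$, and $\beta_i+\beta_{i+1}\ge2\beta-\eta$. By Proposition 9(i),
$$|R_i(t)-R_i^0(t)|\le c\,(L+t)^{-2\beta-\rho\eta}\qquad(1\le i\le n). \tag{9}$$

**Step 4. The first $n-1$ comparisons.** For $i\le n-2$ we have $h_i^0(-x,-y)=h_i^0(x,y)$, and so $R_i^0=0$. Since $n\ge3$, we also have $\beta_{n-1}+\beta_n=2\beta+\eta$. Hence (7) and Proposition 9(i) give $|R_{n-1}^0(t)|\le c(L+t)^{-2\beta-\eta}$. By (6) and (9),
$$D_i(t)\ge(L+t)^{-\nu}\big(1-c\,L^{-\rho\eta/2}\big)\qquad(i<n).$$
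This is positive for all $t\ge0$ when $L$ is large.

**Step 5. The last comparison.** Since $r_n=s\rho$,
$$k_n(u,v)=\frac1{2\pi\sqrt{1-\rho^2}}\exp\Big\{-\frac{\rho\,(u-sv)^2}{2(1-\rho^2)}\Big\}.$$
The function $h_n^0$ vanishes for $x<0$, so we only have to consider $Q_{-s}$ and $Q_s$.

On $Q_{-s}$,
$$k_n\big(z_n^0(x),z_1^0(y)\big)\le c\,e^{-\omega\beta_n\ell_x}\le c\,(L+x)^{-\eta}.$$
By Proposition 9(i), the contribution of this quadrant to $R_n^0(t)$ is at most $c(L+t)^{-2\beta-\eta}$ in absolute value.

On $Q_s$ we use (7) and the identity
$$\beta_n\ell_x+\beta_1\ell_y+\omega\big(\sqrt{\beta_n\ell_x}-\sqrt{\beta_1\ell_y}\big)^2=a\ell_x+b\ell_y+\omega\gamma\big(\sqrt{\ell_x}-\sqrt{\ell_y}\big)^2.$$
They give the exact formula
$$h_n^0(x,y)=\frac{c_0}{\ell_t}\,g_a(x)\,g_b(y)\,\chi,\qquad\chi=\frac{\ell_t}{\sqrt{\ell_x\ell_y}}\;e^{-\omega\gamma(\sqrt{\ell_x}-\sqrt{\ell_y})^2}.$$

We next show that $\chi$ can be replaced by $1$, uniformly in $t$. Put $d=|\ell_x-\ell_t|+|\ell_y-\ell_t|$. Since $\ell_x,\ell_y,\ell_t\ge\log L$, both $\ell_t/\ell_x$ and $\ell_t/\ell_y$ lie between $(1+d/\log L)^{-1}$ and $1+d/\log L$. Also $(\sqrt{\ell_x}-\sqrt{\ell_y})^2\le d^2/\log L$. Fix $\delta>0$ such that $a\pm\delta$ and $b\pm\delta$ lie in $(0,1)$. Then
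$$|\chi-1|\le\frac{d+\omega\gamma d^2}{\log L}\le\frac{c\,e^{\delta d}}{\log L}\le\frac{c}{\log L}\sum_{j,j'\in\{-1,1\}}\Big(\frac{L+|x|}{L+t}\Big)^{j\delta}\Big(\frac{L+|y|}{L+t}\Big)^{j'\delta}.$$
Applying Proposition 9(i) to each of the four terms, we obtain
$$\iint_{Q_s}|e_t(x,y)|\,g_a(x)g_b(y)\,|\chi-1|\,dx\,dy\le\frac{c}{\log L}\,(L+t)^{-a-b}.$$
For large $L$ this is at most half of the lower bound in Proposition 9(ii), which applies by (4).

Collecting both quadrants, and using (6) and (9), we conclude that
$$D_n(t)\ge c_1\frac{(L+t)^{-a-b}}{\log(L+t)}-c\,(L+t)^{-2\beta-\rho\eta}-(n-1)(L+t)^{-\nu}.$$
Since $a+b<\nu<2\beta+\rho\eta$, this is positive for all $t\ge0$ when $L$ is large. Together with Step 4, this shows that $(X_1,\dots,X_n)$ is a strict cycle. $\square$

**Remark 10.** Neither $\rho=0$ nor $\rho=1$ can be included in Theorem 8. For $\rho=0$ there are no cycles, by Theorem 4. For $\rho=1$, take $n$ even and all $r_i=-1$. For a countermonotonic pair with marginals $F$ and $G$, the quantile function of $Y-X$ is $G^{-1}(u)-F^{-1}(1-u)$ almost everywhere. Hence $X\le_{\rm st:wj}Y$ if, and only if,
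$$F^{-1}(u)+F^{-1}(1-u)\le G^{-1}(u)+G^{-1}(1-u)\quad\text{for almost all }u.$$
Consequently, no nondecreasing functions $f_i$ produce a cycle in this case.

## 4. Cycles under copulas close to independence

By Theorem 5 and Example 6(b), bounded copula densities and tails of order $o(t^{-1/2})$ rule out cycles. At the order $t^{-1/2}$ itself, an arbitrarily small perturbation of independence can produce any pattern of strict comparisons. An *oriented graph* is a directed graph with no loops and no pair of opposite edges.

**Theorem 11.** *Let $f$ be a probability density on $\mathbb R$ with $\liminf_{x\to\infty}x^{3/2}f(x)>0$. Let $\mathcal E$ be the edge set of an oriented graph on $\{1,\dots,n\}$, and let $\varepsilon\in(0,1)$. Then there is a random vector $(X_1,\dots,X_n)$ such that:*

1. *every $X_i$ has density $f$;*
2. *its copula has a density with values in $[1-\varepsilon,1+\varepsilon]$;*
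3. *$X_i<_{\rm st:wj}X_j$ if, and only if, $(i,j)\in\mathcal E$.*

*Proof.* Choose $x_0,c>0$ such that $f(x)\ge cx^{-3/2}$ for $x\ge x_0$. We first build a version of Example 1 in which the pairs have densities. Let $P(V>v)=\min\{1,x_0/v\}$ and, given $V$, let $U$ be uniform on $(V,2V)$. Independently, choose $(B,B')$ uniformly among
$$(U,\,U+V),\qquad(U+V,\,U+2V),\qquad(U+2V,\,U).$$
Then $B$ and $B'$ have the same distribution, and $B<_{\rm st:wj}B'$ by the computation in Example 1.

The density of $(U,V)$ is $x_0v^{-3}$ on its support. Each of the three pairs is a linear image of $(U,V)$, with determinant at least $1$ in absolute value, and its coordinates lie in $(V,4V)$. Hence $(B,B')$ has a density $h$ that vanishes outside $(x_0,\infty)^2$ and satisfies $h(x,y)\le64x_0(xy)^{-3/2}$.

It follows that the function
$$k(x,y)=\frac{h(x,y)-h(y,x)}{f(x)f(y)},$$
defined as $0$ outside $(x_0,\infty)^2$, is bounded and antisymmetric. Since the two marginals of $h$ agree, $\int k(x,y)f(y)\,dy=0$ for almost all $x$.

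Choose $\delta>0$ with $\delta\,|\mathcal E|\sup|k|\le\varepsilon$, and let $(X_1,\dots,X_n)$ have the density
$$\Big(1+\delta\sum_{(i,j)\in\mathcal E}k(x_i,x_j)\Big)\prod_{l=1}^nf(x_l).$$
A term of the sum disappears as soon as one of its two variables is integrated out. So this is a probability density, and properties 1 and 2 hold.

If $i\ne j$ are not joined by an edge, then $X_i$ and $X_j$ are independent and identically distributed, and $D_{X_i,X_j}=0$. If $(i,j)\in\mathcal E$, then $(X_i,X_j)$ has density $f(x)f(y)+\delta\big(h(x,y)-h(y,x)\big)$, and $D_{X_i,X_j}=2\delta D_{B,B'}$. This proves property 3. $\square$

The theorem applies to the Pareto distribution with index $1/2$ and to the positive $1/2$-stable distribution. Both have tails of order $t^{-1/2}$ and finite moments of every order $p<1/2$. This completes the table of the introduction.

## 5. An application to portfolio selection

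Consider a finite menu of returns $X_1,\dots,X_m$, a further return $W$ and a weight $\alpha\in[0,1)$. Let $P_i=(1-\alpha)X_i+\alpha W$. As Belzunce and Martínez-Riquelme (2026) note, comparisons between the assets pass to these portfolios, because $P_j-P_i=(1-\alpha)(X_j-X_i)$.

Suppose that an investor replaces the current asset whenever a strictly dominating one is available. Every such sequence of replacements ends if, and only if, the menu contains no strict cycle. By Theorem 4, this is always the case for pairwise independent returns. For dependent returns, the previous sections determine how much integrability guarantees it.

**Example 12.** Let $m\ge3$ returns have a Gaussian copula with all correlations equal to $0.4$. If their moments of order $0.7$ are finite, the investor reaches an undominated portfolio of the menu after at most $m-1$ replacements, even if no return has a mean. For each $p<0.7$, on the other hand, there are marginals with finite moments of order $p$ for which
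$$P_1<_{\rm st:wj}P_2<_{\rm st:wj}P_3<_{\rm st:wj}P_1.$$
Lowering the correlation to $0.01$ moves the critical order only to $0.505$.

## 6. Conclusions and future research

Unlike stochastic precedence, the weak joint stochastic dominance has no cycles among independent random variables. For very heavy tails, this property is lost under an arbitrarily small amount of dependence. The order of the moments that restores it is $1/2$ for the class of copulas with bounded densities, and $(1+\rho)/2$ for each Gaussian copula with $0<\rho<1$. We leave two questions open.

**1. Restrictions on the marginals:** The marginals built in Theorem 8 have a large atom at zero, and all but one of them take both signs. We do not know whether the threshold is the same for continuous marginals, nor whether nonnegative variables can form a cycle under a Gaussian copula with $0<\rho<1$.

**2. Other fixed copulas:** The copula in Theorem 11 is built for the purpose. It would be useful to characterize the individual copulas with bounded density that admit cycles, and to find the critical order for the Student and Archimedean families.
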